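# Smooth Gaussian double Markovian models without rational parametrizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian double Markovian model prescribes zeros in a covariance matrix and in its inverse. If no position is constrained twice, the model is smooth, connected and irreducible. We show that it may nevertheless have no rational parametrization. An explicit example on 28 variables is not even uniruled modulo rescaling of the variables. Larger examples are, modulo rescaling, of general type and of arbitrarily large covering gonality.

## 1. Introduction

Fix two graphs $G$ and $H$ on a set $N$ of $n$ vertices. Boege, Kahle, Kretschmer and Röttger [6] associate with them the *Gaussian double Markovian model* $\mathcal M(G,H)$. It consists of the positive definite matrices $\Sigma=(\sigma_{ab})$ which vanish at the non-edges of $H$ and whose inverse $K$ vanishes at the non-edges of $G$.

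We call $(G,H)$ *transverse* if $G\cup H$ is the complete graph. The model is then a smooth manifold [6, Theorem 3.8], and its complex Zariski closure $V(G,H)$ is irreducible. This paper asks whether such a model can be parametrized.

**Definition 1.1.** A *family of degree $d$* in the model is a rational map $Q\dashrightarrow V(G,H)$, where $Q$ is an irreducible complex variety whose function field has degree $d$ over a purely transcendental extension of $\mathbb C$. The family *passes through* the points in the closure of its image. It is a *parametrization* if it is dominant, and a *rational parametrization* if moreover $d=1$.

Thus the entries of $\Sigma$ may be rational functions of any number of free parameters and of one root of an equation of degree $d$. No identifiability is required.

### Parametrizations in graphical modeling

Undirected graphical models, covariance graph models and directed acyclic models all have rational parametrizations. So does every linear structural equation model, even with latent variables, feedback or correlated errors. Boege and Solus [7] develop Markov properties for a broad class of models whose parametrization is birational.

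The known smooth double Markovian models fit this pattern. The classification of models with at most three common edges in [6, Propositions 3.28–3.31] exhibits only rational components. Transverse pairs also define mixed linear exponential families in the sense of Lauritzen and Zwiernik [11], so their models have global analytic coordinates.

General conditional independence models behave worse. Drton and Xiao [9] study their singularities, and Boege [5] encodes arbitrary polynomial systems in independence and dependence constraints. His equations come from imposing two independence statements on the same pair of variables, which transversality forbids. We are not aware of an earlier smooth, connected Gaussian conditional independence model without a rational parametrization.

**Example 1.2.** Take two independent groups of eight variables. Each group consists of a hub $0$, four mutually independent variables $j$, and three further variables $i$. Add twelve responses with independent errors, one for each pair $(i,j)$. The response $(i,j)$ is regressed on the variables $0,i,j$ of both groups.

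In both groups, require that this response is marginally independent of $i$ and of $j$. Require also that each $i$ is conditionally independent of every other non-hub variable in its group, given all remaining variables.

This prescribes 124 zeros in $\Sigma$ and 216 zeros in $K$, at different positions, and leaves 38 of the $\binom{28}{2}$ pairs unconstrained. Each response forces a polynomial in the other parameters to have a square root. We show that these twelve square roots obstruct every rational parametrization.

### Overview of results

Every model is stable under the *rescalings* $\Sigma\mapsto D\Sigma D$, with $D$ diagonal and invertible. These give a trivial family of degree one through each point. To remove them, let $X(G,H)$ be a smooth projective variety whose function field consists of the rescaling-invariant rational functions on $V(G,H)$.

**Theorem A** (Theorem 3.6 and Corollary 3.10). *For the transverse pair on 28 vertices in Example 1.2, the variety $X(G,H)$ has a non-zero regular form of top degree. Hence the model has no rational parametrization. For almost every $\Sigma\in\mathcal M(G,H)$, every family of degree one through $\Sigma$ lies in the closure of the set of rescalings of $\Sigma$.*

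In particular, a linear structural equation submodel through a typical distribution cannot vary any squared correlation.

The *gonality* of a curve is the least degree of a non-constant map from its normalization to $\mathbb P^1$. The next result shows that transversality does not even provide curves of bounded gonality.

**Theorem B** (Theorem 3.9 and Corollary 3.10). *For every $d\ge2$ there is a transverse pair such that $X(G,H)$ is of general type and no curve of gonality at most $d$ passes through a very general point of it. For this pair, the last assertion of Theorem A holds for all families of degree at most $d$.*

We do not estimate the number of vertices in Theorem B. For parametrizations of the whole model, we obtain a linear lower bound.

**Theorem C** (Theorem 3.11). *For every $n$ there is a transverse pair on $n$ vertices such that every parametrization of its model has degree greater than $n/28$.*

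The proofs describe $X(G,H)$ by square roots of explicit polynomials and construct regular forms on it. They follow the principle that fibered powers gain regular forms, as in the work of Caporaso, Harris and Mazur [8] and Abramovich [1]. We do not need the theorems of those papers.

## 2. Preliminaries on models and differential forms

### 2.1. Transverse pairs

**Lemma 2.1.** *If $(G,H)$ is transverse, then $\mathcal M(G,H)$ is a connected real analytic manifold of dimension $n+|E_G\cap E_H|$. The variety $V(G,H)$ is irreducible of the same dimension. Its proper algebraic subsets meet the model in sets of measure zero.*

*Proof.* By [6, Theorem 3.8] and the dimension count following it, the model is a transverse intersection of two analytic manifolds and has the stated dimension.

Record the entries of $K$ at the non-edges of $G$ and the entries of $\Sigma$ at all other positions. By the mixed parametrization theorem ([3, Theorem 8.4], see [11, Section 3]), this maps the positive definite cone homeomorphically onto the product of its two corresponding coordinate projections. The model becomes a linear section of this convex set, so it is connected. The remaining claims follow from the identity theorem for analytic functions. ∎

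### 2.2. Regular forms and valuations

Let $L$ be a finitely generated field over $\mathbb C$. A differential form of $L$ is *regular* if it is holomorphic on one, and hence on every, smooth projective model of $L$. Pullbacks and traces along finite extensions preserve regularity. Regularity can therefore be tested in a finite extension.

By a *valuation* $v$ we mean the order of vanishing along a prime divisor on such a model. Suppose that
$$\omega=f\cdot d\log u_1\wedge\dots\wedge d\log u_k,\qquad f\in L,\quad u_1,\dots,u_k\in L^*.$$
We write $\omega\succeq a$ if there is such an expression with $v(f)\ge a$, and $\omega\succ0$ if there is one with $v(f)>0$. These bounds add under wedge products.

We call $\omega$ *good* at $v$ if $\omega\succ0$, or if there is an expression with $v(f)\ge0$ and $v(u_1)=\dots=v(u_k)=0$. Wedge products of good forms are good.

**Lemma 2.2.**

1. *A form which is good at $v$ has no pole at $v$.*
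2. *Let $\phi_1,\dots,\phi_k\in L$ be algebraically independent, with all $v(\phi_j)\ge0$. If $v$ is non-trivial on $\mathbb C(\phi)$, then $d\phi_1\wedge\dots\wedge d\phi_k\succ0$.*

*Proof.* (1) Let $t$ be a uniformizer. Then $d\log u-v(u)\,dt/t$ has no pole. So a wedge product of forms $d\log u$ has at most a simple pole, and it has none if all $u$ are units.

(2) Choose a non-zero $g\in\mathbb C[\phi]$ of least degree with $v(g)>0$. Some partial derivative, say $\partial_1g$, is non-zero, and it has valuation zero by minimality. The form equals
$$\frac{g\,\phi_2\cdots\phi_k}{\partial_1g}\;d\log g\wedge d\log\phi_2\wedge\dots\wedge d\log\phi_k.\qquad∎$$

The next lemma is the argument of [4, Theorem 1.10], stated for distinct points.

**Lemma 2.3.** *Let $X$ be a smooth projective variety, $U\subseteq X$ a dense open set, and $d\ge1$. Suppose that for any distinct $x_1,\dots,x_k\in U$ with $1\le k\le d$, some regular top form vanishes at $x_2,\dots,x_k$ but not at $x_1$. Then the curves of gonality at most $d$ lie in a countable union of proper closed subsets of $X$.*

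*Proof.* Otherwise, by countability of the components of the Hilbert scheme, there is a smooth family $\mathcal C$ of projective curves of some gonality $k\le d$ with a dominant, generically finite map $f\colon\mathcal C\to X$. We may assume that a general member $C$ maps birationally onto its image.

By adjunction, regular top forms on $X$ induce regular one-forms on $C$. A general fiber of the gonal map $C\to\mathbb P^1$ consists of $k$ points at which $f$ is étale and whose images are distinct points of $U$. So some regular one-form on $C$ is non-zero at exactly one point of this fiber. Its trace is a non-zero regular form on $\mathbb P^1$, which is impossible. ∎

## 3. Birational geometry of the models $\mathcal M(G,H)$

### 3.1. From graphs to square roots

Fix integers $e,r\ge1$ and put $m=2e+2$. Let $\Gamma$ be a graph on $W=\{1,\dots,m\}$, and let $T$ be a disjoint set of $r$ elements, called *rows*. Put
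$$R=\{0\}\sqcup W\sqcup T,\qquad S=T\times W,\qquad N=R\sqcup R'\sqcup S,$$
where $R'$ is a second copy of $R$. Primes always refer to this copy.

**Definition 3.1.** The non-edges of $H$ are:

- (H1) all pairs between $R$ and $R'$;
- (H2) the edges of $\Gamma$, and their copies;
- (H3) the pairs joining $(i,j)\in S$ to $i$, $j$, $i'$ and $j'$.

The non-edges of $G$ are:

- (G1) all pairs inside $S$;
- (G2) the pairs joining $(i,j)\in S$ to $(R\cup R')\setminus\{0,i,j,0',i',j'\}$;
- (G3) all pairs inside $T$, and their copies;
- (G4) all pairs between $T$ and $W$, and their copies.

The two lists are disjoint, so $(G,H)$ is transverse. The common edges are the pairs joining $0$ to $W\cup T\cup S$, the non-edges of $\Gamma$, and the corresponding pairs for $0'$ and $W'$.

Let $Z$ be the symmetric $m\times m$ matrix with entry $-1$ at the edges of $\Gamma$ and indeterminates elsewhere. Write $c_j=Z_{jj}$. For each row $i$, introduce *row variables* $z_i$ and $\beta_i=(\beta_{ij})_{j\in W}$. Let $\xi$ be the list of all these indeterminates. Its length is $\frac12|E_G\cap E_H|$. For $s=(i,j)\in S$ define
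$$p_{ij}=(Z\beta_i)_j-c_j,\qquad q_{ij}=(Z\beta_i)_j-z_i,\qquad \rho_i=z_i-\beta_i^{\mathsf T}Z\beta_i,$$
$$P_s=\rho_i\,\beta_{ij}\,p_{ij}\,q_{ij}.$$

**Proposition 3.2.** *The function field of $X(G,H)$ is*
$$\mathbb C(\xi,\ \xi',\ y_sy_t : s,t\in S),\qquad\text{where } y_s^2=P_s(\xi)P_s(\xi').$$
*On a dense open subset of $V(G,H)$, the fibers of these generators are the rescaling orbits.*

*Proof.* Put $U=R\cup R'$. A complex symmetric matrix with $\Sigma$ and $\Sigma_{UU}$ invertible is equivalent to a triple $(\Sigma_{UU},K_{US},K_{SS})$ whose first and last members are invertible. The remaining blocks satisfy
$$\Sigma_{US}=-\Sigma_{UU}K_{US}K_{SS}^{-1},\qquad K_{UU}=(\Sigma_{UU})^{-1}+K_{US}K_{SS}^{-1}K_{SU}.\tag{1}$$
Conditions (H1) and (G1) say that $\Sigma_{UU}=\Omega\oplus\Omega'$ and that $K_{SS}$ is diagonal.

Call $\Sigma$ *normalized* if $\sigma_{0a}=\sigma_{0'a'}=1$ for all $a\in R$. We first solve the equations for normalized matrices.

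The Schur complement of $\sigma_{00}$ in $\Omega$ is $\hat Z=(\sigma_{ab}-1)_{a,b\in W\cup T}$. Its inverse is the corresponding block of $\Omega^{-1}$. By (H2), the block $\hat Z_{WW}$ has the shape of $Z$. Assume that it is invertible, and put $\beta_i=Z^{-1}\hat Z_{Wi}$ and $z_i=\hat Z_{ii}$.

By (G2), no column of $K_{US}$ has two non-zero entries in $T$. Hence (G3) says that the Schur complement of $Z$ in $\hat Z$ is diagonal. Its entries are then the $\rho_i$. Thus $\Omega$ is equivalent to the data $\xi$, and
$$(\Omega^{-1})_{ij}=-\beta_{ij}/\rho_i\qquad(i\in T,\ j\in W).$$
Do the same in the second copy, and assume that all $P_s(\xi)P_s(\xi')$ are non-zero.

Let $s=(i,j)$ and $\zeta=(Z\beta_i)_j$. By (1) and (G2), condition (H3) for $i$ and $j$ reads
$$K_{0s}+(1+z_i)K_{is}+(1+\zeta)K_{js}=0=K_{0s}+(1+\zeta)K_{is}+(1+c_j)K_{js}.$$
Its solutions are $(K_{is},K_{js})=\lambda_s(p_{ij},q_{ij})$ for a scalar $\lambda_s$, with $K_{0s}$ determined. Only the column $s$ contributes to the entry $K_{ij}$ in (1). So (G4) becomes
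$$\frac{\lambda_s^2\,p_{ij}q_{ij}}{K_{ss}}=\frac{\beta_{ij}}{\rho_i},\qquad \frac{\lambda_s'^2\,p'_{ij}q'_{ij}}{K_{ss}}=\frac{\beta'_{ij}}{\rho'_i}.\tag{2}$$
In particular, $\lambda_s$ and $\lambda'_s$ are non-zero. One of these equations determines $K_{ss}$. The other says that $y_s=(\lambda_s/\lambda'_s)\,\rho_ip_{ij}q_{ij}\beta'_{ij}$ satisfies $y_s^2=P_s(\xi)P_s(\xi')$.

Let $V^\circ$ be the set of all rescalings of these solutions. It is open in the set of invertible complex solutions. The rescalings which preserve normalization are arbitrary on $S$ and are a constant sign on each of $R$ and $R'$. Rescaling at $s$ multiplies $\lambda_s$ and $\lambda'_s$ by a common factor, and the signs change all $y_s$ simultaneously. Hence the orbits in $V^\circ$ are the fibers of $(\xi,\xi',y_sy_t)$.

These functions are rational in $\Sigma$. Indeed, the normalized entries of $\Omega$ are $\sigma_{ab}\sigma_{00}/(\sigma_{0a}\sigma_{0b})$, and each $y_s$ is a rational function times $\sqrt{\sigma_{0'0'}/\sigma_{00}}$.

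It remains to show that $V^\circ$ is a dense open subset of $V(G,H)$. The variable $\beta_{ij}$ divides $P_{(i,j)}$ exactly once and divides no other $P_t$. So the radicands are independent modulo squares, and $V^\circ$ is irreducible of dimension $n+|E_G\cap E_H|$.

Now take $\xi=\xi'$ real, with $Z$ positive definite, all $z_i=1$, and all $\beta_{ij}$ small and positive. Then $\rho_i>0$ and $p_{ij},q_{ij}<0$. With $\lambda_s=\lambda'_s=1$, equation (2) gives $K_{ss}>0$, so $\Sigma$ is positive definite. Thus $V^\circ$ contains a non-empty open subset of $V(G,H)$. By Lemma 2.1 both are irreducible of the same dimension, which proves the claim. ∎

From now on we work with one copy at a time. Put
$$F=\mathbb C(Z),\qquad L=\mathbb C(\xi)\big(\sqrt{P_s}:s\in S\big),$$
and let $Y$ be a smooth projective model of $L$. Proposition 3.2 gives a dominant, generically finite map $Y\times Y\dashrightarrow X(G,H)$. For each row define
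$$\eta_i=\frac{dz_i\wedge d\beta_{i1}\wedge\dots\wedge d\beta_{im}}{\sqrt{\prod_j\beta_{ij}p_{ij}q_{ij}}}.$$
The denominator is $\rho_i^{-m/2}\prod_j\sqrt{P_{(i,j)}}$, which lies in $L$.

The forms $\eta_i$ will always be wedged with a top form of $F$. We therefore compute with them modulo differentials of elements of $F$. This convention applies also to the symbol $\succeq$ and to goodness.

### 3.2. The arrangement of a row

We use two choices of $\Gamma$:

- In the *small case*, $m=4$ and $\Gamma$ is complete.
- In the *large case*, the edges of $\Gamma$ are $12,13,\dots,1m$ and $23$.

In the large case, a general complex symmetric matrix can be rescaled to the shape of $Z$. One first adjusts the triangle $123$ and then each remaining vertex. Hence all minors of $Z$ are non-zero. In the small case, the only vanishing minors are the $2\times2$ minors with disjoint row and column sets.

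Fix a row and omit its index. The $3m$ elements of
$$\mathcal A=\{\beta_j,p_j,q_j:j\in W\}$$
span the $F$-vector space with basis $1,z,\beta_1,\dots,\beta_m$. The following rank condition is the usual criterion for an arrangement with coefficients $\frac12$ to be log terminal; compare [12].

**Lemma 3.3.** *In both cases, every non-empty, non-spanning subset $\mathcal F\subseteq\mathcal A$ satisfies $|\mathcal F|<2\operatorname{rk}\mathcal F$.*

*Proof.* Let $a$ count the $\beta_j$ in $\mathcal F$. Let $b$ count the indices $j$ for which $\mathcal F$ contains at least one of $p_j,q_j$, and let $t\le b$ count those for which it contains both. Then $|\mathcal F|=a+b+t$.

Let $h$ be the rank of $\mathcal F$ modulo $1$ and $z$. Since $p_j-q_j=z-c_j$, we have
$$\operatorname{rk}\mathcal F\ge h+\min(t,2).$$
The number $h-a$ is the rank of a $b\times(m-a)$ submatrix of $Z$. So $h=\min(a+b,m)$, except that $a=b=2$ and $h=3$ can occur in the small case. In that exception, $|\mathcal F|=4+t<6+2t\le2\operatorname{rk}\mathcal F$.

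Otherwise, if $a+b\le m$, then
$$2\operatorname{rk}\mathcal F-|\mathcal F|\ge a+(b-t)+2\min(t,2)>0.$$
If $a+b>m$, then $h=m$, and $t\le1$ because $\mathcal F$ does not span. Thus $|\mathcal F|\le2m+t\le2\operatorname{rk}\mathcal F$. Equality throughout would force $a=b=m$ and $\operatorname{rk}\mathcal F=m$. This is impossible, since no $p_j$ or $q_j$ lies in the span of $\beta_1,\dots,\beta_m$. ∎

For a basis $B=\{\ell_0,\dots,\ell_{m+1}\}\subseteq\mathcal A$, let $[B]\in F$ be its determinant with respect to $1,z,\beta_1,\dots,\beta_m$. A projective change of coordinates gives
$$\eta=\pm f_B\bigwedge_{k=1}^{m+1}d\log\frac{\ell_k}{\ell_0},\qquad f_B=\frac{\prod_{\ell\in B}\ell}{[B]\,\sqrt{\prod_{\ell\in\mathcal A}\ell}}.\tag{3}$$

**Lemma 3.4.** *In both cases, for every valuation $v$ of $L$ there is a basis $B\subseteq\mathcal A$ such that $[B]\,\mu\,\eta$ is good at $v$ for every monomial $\mu$ of degree $e-1$ in the elements of $B$.*

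*Proof.* Choose $B$ greedily in order of decreasing valuation, and let $a_0$ be the least valuation on $B$. For an integer $a\ge a_0$, put $\mathcal F_a=\{\ell\in\mathcal A:v(\ell)>a\}$. The set $\mathcal F_a\cap B$ is a basis of $\mathcal F_a$, so $\mathcal F_a$ does not span. Moreover,
$$\sum_{\ell\in B}v(\ell)=(m+2)a_0+\sum_{a\ge a_0}\operatorname{rk}\mathcal F_a,\qquad \sum_{\ell\in\mathcal A}v(\ell)\le3ma_0+\sum_{a\ge a_0}|\mathcal F_a|.$$
We have $v(\mu)\ge(e-1)a_0$ and $(m+2)+(e-1)=3m/2$. Therefore
$$v([B]\,\mu f_B)\ge\sum_{a\ge a_0}\Big(\operatorname{rk}\mathcal F_a-\tfrac12|\mathcal F_a|\Big).$$
By Lemma 3.3, the right side is positive unless $\mathcal F_{a_0}$ is empty. In that case it is zero, and all ratios $\ell_k/\ell_0$ in (3) are units. ∎

For any basis $B$, these monomials span the polynomials over $F$ of degree at most $e-1$ in the row variables. Call a polynomial over $F$ *admissible* if it has degree at most $e-1$ in the variables of each row.

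**Corollary 3.5.** *In both cases, let $\omega_F$ be a top form of $F$ and let $g$ be admissible. Then $g\,\omega_F\wedge\bigwedge_{i\in T}\eta_i$ has no pole at any valuation which is trivial on $F$.*

*Proof.* Expand $g$ in the bases given by Lemma 3.4. All non-zero elements of $F$ are units, so the form is a sum of good forms. ∎

### 3.3. The model on 28 vertices

Example 1.2 is the small case with $r=3$. Put $w_j=c_j+1$, so that $F=\mathbb C(w_1,\dots,w_4)$.

**Theorem 3.6.** *In the small case with $r=3$, the form*
$$\omega=\Big(\bigwedge_{j=1}^4w_j\,dw_j\Big)\wedge\bigwedge_{i\in T}\eta_i$$
*is regular on $Y$. The variety $X(G,H)$ has a non-zero regular form of top degree $38$.*

*Proof.* Fix a row and consider $B=\{\beta_1,\beta_2,q_1,q_4,p_2,p_3\}$. Replace $z$ by $u=z+\sum_j\beta_j$. This does not change determinants, and it gives $q_j=w_j\beta_j-u$.

Reducing successively, the first four elements of $B$ become $\beta_1$, $\beta_2$, $-u$ and $w_4\beta_4$. Modulo these, $p_2$ becomes $-\beta_3-c_2$ and $p_3$ becomes $c_3\beta_3-c_3$. Hence $B$ is a basis, with
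$$[B]=\pm c_3w_2w_4.$$

The permutation $(13)(24)$ sends $B$ to its complement in $\mathcal A$. Applying $(12)(34)$ to both sets gives a second partition of $\mathcal A$ into two bases. By (3), the product of the four corresponding functions $f_B$ is $\pm\prod_j(c_jw_j^2)^{-1}$. At any valuation $v$, choosing the best of the four bases gives
$$\eta_i\succeq-\tfrac14\sum_jv(c_jw_j^2).\tag{4}$$

Next, use $w_j\,dw_j=w_jc_j\,d\log c_j$ if $v(c_j)>0$, and $w_j\,dw_j=w_j^2\,d\log w_j$ otherwise. This yields
$$w_j\,dw_j\succeq\tfrac34v(c_jw_j^2)+\varepsilon_j,\qquad
\varepsilon_j=\begin{cases}v(c_j)/4&\text{if }v(c_j)>0,\\ v(w_j)/2&\text{if }v(w_j)>0,\\ -v(w_j)/4&\text{if }v(w_j)<0,\\ 0&\text{if }v(c_j)=v(w_j)=0.\end{cases}$$
There are three rows, so $\omega\succeq\sum_j\varepsilon_j$. If this sum is positive, $\omega$ has no pole at $v$.

Otherwise all $c_j$ and $w_j$ are units, and $\eta_i\succeq0$ by (4). If $v$ is non-trivial on $F$, then $\omega\succ0$ by Lemma 2.2(2). If $v$ is trivial on $F$, Corollary 3.5 applies. Hence $\omega$ is regular.

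The regular form $\omega\wedge\omega'$ on $Y\times Y$ is a rational function of $\xi,\xi'$ times $d\xi\wedge d\xi'/\prod_sy_s$. Since $|S|=12$ is even, it is the pullback of a form on $X(G,H)$. That form is therefore regular. ∎

### 3.4. Models of general type

Throughout this subsection we are in the large case. For $j<l$, put
$$\phi_{jl}=Z_{jl}\,(Z^{-1})_{jl}.$$
These functions are invariant under rescaling. At a matrix $\mathbb 1+E$, where $E$ has zero diagonal, their lowest order terms are $-E_{jl}^2$. So they are algebraically independent on symmetric matrices, and hence in $F$. The transcendence degree of $F$ is $\binom m2$, so $F$ is finite over $\mathbb C(\phi)$.

For a valuation $v$, let
$$\pi(v)=\max\big(0,\ \max_{j<l}(-v(\phi_{jl}))\big)$$
be the largest pole order of these functions.

Let $\Delta_1$ and $\Delta_2$ be the Vandermonde determinants of $c_1,\dots,c_{e+1}$ and of $c_{e+2},\dots,c_m$. For a set $I$ of $e$ rows, let $\Delta_I$ be the Vandermonde determinant of $(z_i)_{i\in I}$. It is admissible. Put
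$$\Lambda=\Delta_1\Delta_2(\det Z)^e,\qquad\theta_I=\Delta_I\bigwedge_{i\in I}\eta_i.$$
The next lemma shows that, after normalization by $\Lambda$, each group of $e$ rows contributes a gain proportional to $\pi(v)$.

**Lemma 3.7.** *At every valuation $v$ of $L$, we have $\theta_I\succeq\frac12\big(e\,\pi(v)-v(\Lambda)\big)$.*

*Proof.* Choose $\psi\in\{1\}\cup\{\phi_{jl}\}$ with $v(\psi)=-\pi(v)$. Fix $i\in I$ and omit this index. Write $\{p_j,q_j\}=\{\ell_j,\tilde\ell_j\}$ with $v(\tilde\ell_j)\le v(\ell_j)$. Since $p_j-q_j=z-c_j$, we have $v(\tilde\ell_j)\le v(z-c_j)$.

We split the $2m$ elements $\beta_j,\ell_j$ into two sets $A_1,A_2$ of size $m$ whose Jacobians with respect to $\beta$ satisfy $J_1J_2=\pm\psi\det Z$. For $\psi=1$, take all $\beta_j$ in one set and all $\ell_j$ in the other. For $\psi=\phi_{jl}$, exchange $\beta_l$ and $\ell_j$ between these sets. Up to sign, the two Jacobians are then $Z_{jl}$ and its cofactor.

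For $k=1,2$ we can write $\eta=g_k\,dz\wedge\bigwedge_{\ell\in A_k}d\log\ell$, where
$$g_1g_2=\pm\Big(J_1J_2\prod_j\tilde\ell_j\Big)^{-1}.$$
So one of the two coefficients satisfies
$$v(g_k)\ge\tfrac12\Big(\pi(v)-v(\det Z)-\sum_jv(z-c_j)\Big).\tag{5}$$

It remains to estimate $\bigwedge_{i\in I}dz_i$. Cauchy's determinant formula gives
$$E_1:=\det\Big(\frac{\partial}{\partial z_i}\log\frac{z_i-c_j}{z_i-c_{e+1}}\Big)_{i\in I,\ j\le e}=\pm\frac{\Delta_I\Delta_1}{\prod_{i\in I}\prod_{j\le e+1}(z_i-c_j)}.$$
Define $E_2$ in the same way from $c_{e+2},\dots,c_m$. For every term $\tau$ in the Leibniz expansion of $E_1$ or $E_2$, the form $\tau\bigwedge dz_i$ is, up to sign, a wedge product of logarithmic differentials. Some term has $v(\tau)\le\frac12v(E_1E_2)$. Therefore
$$\bigwedge_{i\in I}dz_i\succeq-v(\Delta_I)-\tfrac12v(\Delta_1\Delta_2)+\tfrac12\sum_{i\in I}\sum_jv(z_i-c_j).$$
Adding $v(\Delta_I)$ and the bounds (5) for the $e$ rows proves the lemma. ∎

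With enough rows, this gain absorbs any fixed set of denominators from $F$.

**Proposition 3.8.** *Fix $k$ rows and a finite set $\mathcal G$ of admissible polynomials in their variables. Let $r=k+2Me$, with $M$ sufficiently large. Then there is a non-zero form*
$$\omega\in\mathbb C(\xi)\cdot\frac{d\xi}{\prod_{s\in S}\sqrt{P_s}}$$
*such that $g\omega$ is regular on $Y$ for every $g\in\mathcal G$.*

*Proof.* Number the fixed rows $1,\dots,k$. For each $g\in\mathcal G$ and each choice of bases $B_1,\dots,B_k$ in these rows, expand $g$ as a sum of terms $\gamma\prod_i[B_i]\mu_i$. Here $\gamma\in F$, and the $\mu_i$ are monomials as in Lemma 3.4.

Only finitely many coefficients $\gamma$ occur. Choose a non-zero $\alpha\in\mathbb C[\phi]$ such that every $\alpha\gamma$ is integral over $\mathbb C[\phi]$. Let $C$ bound the degrees of the coefficients in these integral equations. Then
$$v(\alpha\gamma)\ge-C\pi(v)$$
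for all valuations $v$. Neither $\alpha$ nor $C$ depends on $r$.

Take $Me>C+\binom m2$, and split the other rows into sets $I_1,\dots,I_{2M}$ of size $e$. With $d\phi=\bigwedge_{j<l}d\phi_{jl}$, put
$$\omega=\alpha\Lambda^M\,d\phi\wedge\eta_1\wedge\dots\wedge\eta_k\wedge\theta_{I_1}\wedge\dots\wedge\theta_{I_{2M}}.$$

If $v$ is trivial on $F$, then $g\omega$ has no pole by Corollary 3.5. Otherwise $v$ is non-trivial on $\mathbb C(\phi)$. Expand $g$ in the bases that Lemma 3.4 provides for $v$. By that lemma and Lemma 3.7, $g\omega$ is a sum of forms $d\phi\wedge\vartheta$ with
$$\vartheta\succeq(Me-C)\,\pi(v).$$
If $\pi(v)>0$, use $d\phi\succeq-\binom m2\pi(v)$. If $\pi(v)=0$, then $d\phi\succ0$ by Lemma 2.2(2). In both cases $d\phi\wedge\vartheta\succ0$. ∎

**Theorem 3.9.** *Let $d\ge2$ and $e=10d$. In the large case, for a suitable $r$, the variety $X=X(G,H)$ is of general type. Its curves of gonality at most $d$ lie in a countable union of proper closed subsets.*

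*Proof.* Fix $2d$ rows. Let $\mathcal G$ consist of all products of at most $2d-2$ factors, where each factor is an entry of $Z$, a variable of these rows, or a polynomial $P_s$ of these rows. Each $P_s$ has degree five in its row variables, so these products are admissible. Choose $r$ by Proposition 3.8. By symmetry, the proposition provides a form $\omega$ for every set of $2d$ rows.

Take at most $d-1$ of the generators $\xi,\xi',y_sy_t$ from Proposition 3.2, allowing repetitions. Choose a set of $2d$ rows containing all rows which occur in them, and let $\omega$ be the corresponding form. Since $|S|=rm$ is even, $\Psi=\omega\wedge\omega'$ is a rational form on $X$.

Any product $u$ of some of the chosen generators has the shape
$$u=g_1(\xi)\sqrt{P(\xi)}\cdot g_2(\xi')\sqrt{P(\xi')},$$
where $P$ is a product of polynomials $P_s$, and $g_1,g_2,g_1P,g_2P$ all belong to the set $\mathcal G$ for these rows. At every valuation, $v(\sqrt P)\ge\min(0,v(P))$. Hence $g_1\sqrt P\,\omega$ and $g_2\sqrt P\,\omega$ are regular on $Y$. It follows that $u\Psi$ is regular on $X$.

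Let $U\subseteq X$ be a dense open set on which the generators are regular and separate points, and on which none of the finitely many forms $\Psi$ vanishes. Given distinct $x_1,\dots,x_k\in U$ with $k\le d$, choose generators $u_2,\dots,u_k$ with $u_a(x_a)\ne u_a(x_1)$. For the corresponding $\Psi$, the form
$$\Psi\prod_{a=2}^k\big(u_a-u_a(x_a)\big)$$
is regular. It vanishes at $x_2,\dots,x_k$ but not at $x_1$.

Lemma 2.3 now gives the claim on curves. The cases $k=1,2$ show that the canonical map of $X$ is defined and injective on $U$. So $X$ is of general type. ∎

### 3.5. Consequences for parametrizations

**Corollary 3.10.** *Take the pair of Theorem 3.6 with $d=1$, or the pair of Theorem 3.9 with $d\ge2$. For almost every $\Sigma\in\mathcal M(G,H)$, every family of degree at most $d$ through $\Sigma$ lies in the closure of the rescaling orbit of $\Sigma$. In particular, the model has no parametrization of degree at most $d$.*

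*Proof.* In both cases, the curves of gonality at most $d$ on $X=X(G,H)$ lie in countably many proper closed subsets $X_a$. For $d=1$ this follows from Theorem 3.6 and Lemma 2.3.

Choose a dense open invariant subset $V^\circ\subseteq V(G,H)$ on which the quotient map $\chi\colon V^\circ\to X$ is a morphism with the orbits as fibers. By Lemma 2.1, almost every $\Sigma$ in the model lies in $V^\circ$ and maps to no $X_a$.

Let $\psi\colon Q\dashrightarrow V(G,H)$ be a family of degree at most $d$ through such a $\Sigma$. The closure of the image of $\chi\psi$ contains $\chi(\Sigma)$. Hence a very general point of $Q$ maps to no $X_a$.

Suppose that $\chi\psi$ is not constant. The variety $Q$ has a generically finite map of degree at most $d$ onto a projective space. Pulling back a general line gives a curve of gonality at most $d$ through a very general point of $Q$, on which $\chi\psi$ is not constant. Gonality does not increase under non-constant maps of curves. So the image of this curve has gonality at most $d$ and is not contained in $\bigcup_aX_a$, a contradiction. Thus $\chi\psi$ is constant. ∎

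For the linear bound, we apply an argument of Alzati and Pirola [2] to direct sums. We include the short case that we need.

**Theorem 3.11.** *For every $n$ there is a transverse pair on $n$ vertices such that every parametrization of its model has degree at least $\lfloor n/28\rfloor+1$.*

*Proof.* We may assume that $k=\lfloor n/28\rfloor\ge1$. Take $k$ disjoint copies of the pair in Theorem 3.6, together with $n-28k$ single vertices. Put all pairs between different parts into $G$ and none of them into $H$. The resulting pair is transverse, and its model is the block-diagonal sum of the models of the parts.

Let $X$ be the variety of Theorem 3.6. A parametrization of degree $d$ yields a smooth projective variety $Q$ which dominates $X^k$ and has a generically finite morphism of degree $d$ onto a projective space. Let $\omega$ be the sum of the pullbacks to $Q$ of the regular $38$-forms on the $k$ factors. Forms of even degree commute, so $\omega^k\neq0$.

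Over a small general ball in the projective space, let $\omega_1,\dots,\omega_d$ be the branches of $\omega$. For $a\ge1$, the power sum $\sum_b\omega_b^a$ is the trace of $\omega^a$. It vanishes, because projective space has no non-zero regular forms of positive degree. Newton's identities give $\prod_b(t-\omega_b)=t^d$. Substituting $t=\omega_1$ shows that $\omega^d=0$. Hence $d>k$. ∎

## 4. Examples and questions

**Example 4.1.** Let $(G,H)$ be transverse with $G$ chordal. On the graphical model of $G$, the matrix $\Sigma$ is a rational function of its entries on the diagonal and on the edges of $G$ [10, Section 5.3]. The non-edges of $H$ set some of these coordinates to zero, so $\mathcal M(G,H)$ has a rational parametrization. By inversion, the same holds if $H$ is chordal.

On at most four vertices, the only remaining transverse pairs consist of two different $4$-cycles. Their intersection is a perfect matching, so the model consists of two unconstrained $2\times2$ blocks by [6, Theorem 3.23].

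The next example shows that fixing the variances can by itself destroy all rational parametrizations. Another algebraic difference between a model and its correlation model appears in [6, Example 4.1].

**Example 4.2.** Delete $R'$ from the pair on 28 vertices. This leaves a transverse pair $(G_0,H_0)$ on 20 vertices whose common edges form a star. Only the first equation in (2) remains, and it can be solved for $K_{ss}$. So $\mathcal M(G_0,H_0)$ and its inverse $\mathcal M(H_0,G_0)$ have rational parametrizations.

The correlation model $\mathcal M_1(H_0,G_0)$ consists of the matrices $K$ with unit diagonal. It is a connected analytic manifold of dimension 19, and the 19 functions $\xi$ are algebraically independent on it. Normalizing only involves the vertices in $R$, so (2) becomes
$$\lambda_s^2=\frac{\beta_{ij}}{\rho_ip_{ij}q_{ij}}.$$
The products $\lambda_s\lambda_t$ are rational functions of $K$. Hence the function field of the correlation model is a finite extension of $\mathbb C\big(\xi,\prod_s\sqrt{P_s}\big)$. This field carries the regular form $\omega$ of Theorem 3.6. The Zariski closure of $\mathcal M_1(H_0,G_0)$ is therefore not uniruled.

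**Remark 4.3.** The quotients in Theorem 3.9 are defined over $\mathbb Q$. The Bombieri–Lang conjecture would therefore imply that the matrices with rational entries are not Zariski dense in these smooth models. We have no unconditional proof of this.

By Example 4.1 and Theorem 3.6, the answer to the first part of the following question lies between 5 and 28.

**Question 4.4.** What is the least number of vertices of a transverse pair whose model has no rational parametrization? Can the least degree of a parametrization grow exponentially with $n$?
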